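\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Distributed-boundary null controllability of heat conduction systems with an analytic junction of boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems of heat equations in a smooth bounded domain of $\R^n$, $n\ge2$, with a heat transfer condition on a portion $\Gamma_1$ of the boundary and a flux condition on the remaining portion $\Gamma_2$. We assume that the portions meet and that the geometry is real analytic near one point of contact. The controls are an internal energy and a heat flux. Each acts on a set of positive measure, which for the flux lies in the analytic part of $\Gamma_2$ adjacent to that point. For constant diagonal diffusion, constant coupling and a heat transfer coefficient $0<\alpha<\infty$, we prove that null controllability in any time is equivalent to the Kalman condition known for distributed controls. Thus the flux controls exactly the same systems as the internal energy, which can fail when the portions do not meet. We also obtain a Kalman criterion for heat equations coupled only through a constant matrix of heat transfer coefficients. In particular, a single control drives to zero any finite number of heat equations with distinct coefficients $\alpha\in[0,\infty]$. The proofs use the monodromy of solutions around the junction and need no geometric control condition.
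\end{abstract}

\textbf{2020 Mathematics Subject Classification:} Primary: 93B05; Secondary: 93B07, 35K51, 35B60.

\textbf{Keywords:} Mixed boundary conditions, Parabolic systems, Null controllability, Kalman condition, Simultaneous control, Monodromy.

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$. The boundary is divided into two disjoint nonempty open portions $\Gamma_1,\Gamma_2$ and their common boundary $\Sigma$, a smooth hypersurface of $\Gamma$ which we call the junction. Our standing hypothesis is:
\begin{itemize}
\item[(J)] There is a point $x_0\in\Sigma$ near which $\Gamma$ and $\Sigma$ are real analytic.
\end{itemize}
Fix a connected, open, real analytic piece $\Gamma_0\subset\Gamma_2$ containing all points of $\Gamma_2$ close to $x_0$. Fix also measurable sets $\omega_1\subset\Omega$ and $\omega_2\subset\Gamma_0$, of positive volume and positive surface measure respectively. For instance, if $\Omega$ is a ball and $\Gamma_1$ is a cap, one can take $\Gamma_0=\Gamma_2$.

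The temperatures $u=(u_1,\dots,u_N)$ obey one of two heat conduction systems. In the system $S_\alpha$ they are coupled inside the body:
\begin{equation}\label{Sa}
\frac{\partial u}{\partial t}-D\Delta u+Mu=B_1g,\qquad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha u,\qquad
-D\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=B_2q .
\end{equation}
In the system $S_A$ they are coupled on $\Gamma_1$. Here $u=(u',u'')\in\R^{N'}\times\R^{N''}$, either block may be absent, and
\begin{equation}\label{SA}
\frac{\partial u}{\partial t}-\Delta u=B_1g,\quad
-\frac{\partial u'}{\partial n}\Big|_{\Gamma_1}=Au',\quad u''\big|_{\Gamma_1}=0,\quad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=B_2q .
\end{equation}
All matrices are real and constant, $D=\diag(d_1,\dots,d_N)$ with $d_j>0$, and $0<\alpha<\infty$. The internal energy $g\in L^2(\omega_1\times(0,T))^{k_1}$ and the heat flux $q\in L^2(\omega_2\times(0,T))^{k_2}$ are extended by zero. We write $B=[B_1,B_2]$. Either $B_1$ or $B_2$ may vanish, and the interesting case is $\rank B<N$.

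Set $H=L^2(\Omega)^N$, $V=H^1(\Omega)$ and $V_0=\{v\in V:v|_{\Gamma_1}=0\}$. For $u^0\in H$, each system has a unique solution in the variational sense
\begin{equation}\label{var}
\left\{\begin{array}{l}
u\in L^2(0,T;\mathcal V),\qquad \dot u\in L^2(0,T;\mathcal V'),\qquad u(0)=u^0,\\[2pt]
\langle\dot u,v\rangle+\mathfrak a(u,v)=(B_1g,v)_{L^2(\omega_1)}-(B_2q,v)_{L^2(\omega_2)},\quad\forall v\in\mathcal V,
\end{array}\right.
\end{equation}
where, for $S_\alpha$ and $S_A$ respectively,
\begin{align*}
\mathcal V&=V^N,&\mathfrak a(u,v)&=\int_\Omega(D\nabla u:\nabla v+Mu\cdot v)+\alpha\int_{\Gamma_1}Du\cdot v,\\
\mathcal V&=V^{N'}\times V_0^{N''},&\mathfrak a(u,v)&=\int_\Omega\nabla u:\nabla v+\int_{\Gamma_1}Au'\cdot v'.
\end{align*}
The distributed-boundary null control problem is
\begin{equation}\label{null}
\text{given }u^0\in H,\quad\text{find }(g,q)\text{ such that }u(T)=0 .
\end{equation}
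The system is \emph{null controllable at time $T$} if (\ref{null}) is solvable for every $u^0$.

Write $[L\,|\,B]=[B,LB,\dots,L^{N-1}B]$. Let $\lambda_k$ be the eigenvalues of the scalar operator $-\Delta$ with the conditions $\partial_n v+\alpha v=0$ on $\Gamma_1$ and $\partial_nv=0$ on $\Gamma_2$. Let $B'$ and $B''$ consist of the first $N'$ and the last $N''$ rows of $B$. We will prove that, under (J), the two systems are null controllable if and only if, respectively,
\begin{gather}
\rank[\lambda_kD+M\,|\,B]=N\quad\text{for all }k,\label{Ka}\\
\rank[A\,|\,B']=N'\quad\text{and}\quad\rank B''=N''.\label{KA}
\end{gather}

In \cite{TBG}, Tarzia, Bollo and Gariboldi treated one equation with quadratic costs. They proved that the optimal pair $(g,q)$ converges as $\alpha\to\infty$, and they compared it with the optimal distributed control. That work suggests two questions. Can the flux do everything that the internal energy does? Can one control serve several values of $\alpha$?

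Null controllability of one equation is known \cite{LR,FI,FGGP,CR}. For Dirichlet systems with distributed controls, the criterion (\ref{Ka}) was found in \cite{ABDG}; see also \cite{LZ,CL}. Boundary controls are weaker in general. In one dimension, resonances between eigenvalues can destroy controllability \cite{FGT}, and unequal diffusion coefficients can produce a positive or infinite minimal time \cite{ABGT}. In higher dimensions, the published boundary null controllability results for such systems that we know of require a geometric control condition \cite{AL} or a product structure \cite{BBGO,BB}. Approximate controllability is studied in \cite{O}. On the second question, the closest result is that of Burq and Moyano \cite{BM}. They control the pure Dirichlet and the pure Neumann equation with one internal control, by gluing two copies of the domain.

Our method uses the singularity of solutions at $\Sigma$. A solution can be continued analytically many times around $\Sigma$, and smallness of the observed quantity spreads to all its branches. Different components of the solution change in different ways after each turn, so finitely many turns separate them. In two variables, this continuation goes back to Lewy \cite{Le1,Le2}. The splitting in Lemma \ref{mono} is modelled on the ramified Cauchy problem \cite{HLW}, and our weighted norms are those of Nagumo and Walter \cite{W}. The principle that a singularity can force uniqueness is familiar in scattering theory \cite{BPS}.

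In Section 2 we reduce (\ref{null}) to an estimate for an elliptic problem, and in Section 3 we continue the elliptic solutions around the junction. In Sections 4 and 5 we prove the criteria (\ref{Ka}) and (\ref{KA}), with control cost at most $Ce^{C/T}$. In Section 6 we deduce that one control can serve finitely many heat transfer coefficients. We also show that it cannot serve infinitely many for all initial data, when $\overline{\omega}_1\subset\Omega$ and $\overline{\omega}_2\subset\Gamma_2$.

\section{The Adjoint State and its Corresponding Elliptic Problem}

The constants $C>0$ and $\theta\in(0,1)$ may change from line to line. They depend on the geometry and the coefficients, including $\alpha$, but not on the solution or on the time interval. We use complex valued functions when convenient.

After reversing time, the adjoint state is the solution of
\[
\langle\dot p,v\rangle+\mathfrak a(v,p)=0\quad\forall v\in\mathcal V,\qquad p(0)=p^0\in H.
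\]
Its observation is
\[
O(p;t_1,t_2)^2=\int_{t_1}^{t_2}\Big(\|B_1^Tp\|^2_{L^2(\omega_1)}+\|B_2^Tp\|^2_{L^2(\omega_2)}\Big)dt .
\]
Testing (\ref{var}) with $p(T-t)$ gives the usual duality: (\ref{null}) is solvable for all $u^0$ with $\|(g,q)\|\le C_T\|u^0\|_H$ if and only if
\begin{equation}\label{obs}
\|p(T)\|_H\le C_T\,O(p;0,T)\qquad\forall p^0\in H .
\end{equation}
Null controllability fails if some adjoint state has $O(p;0,T)=0$ and $p(T)\ne0$.

We use four published results.

\medskip\noindent
\textbf{(R1) Propagation of smallness} \cite{Ve,AE}. Let $G\subset\C^k$ be open and connected, let $G_0\subset G\cap\R^k$ have positive measure, and let $G_1\subset G$ be compact. Bounded holomorphic functions on $G$ satisfy
\[
\sup_{G_1}|f|\le C\|f\|_{L^2(G_0)}^\theta\sup_G|f|^{1-\theta}.
\]
The references treat real balls $G_1$, and the two-constants theorem gives the general case. By iteration along a chain of charts, the estimate applies on connected analytic manifolds.

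\medskip\noindent
\textbf{(R2) Analytic regularity} \cite[Chapter 6]{Mo}, \cite{CDN}. Consider a homogeneous strongly elliptic system with homogeneous Dirichlet or Robin conditions on an analytic piece of boundary, all coefficients being analytic. Its variational solutions extend holomorphically to a fixed complex neighborhood of each interior point and of each point of that piece. The extension is bounded by a multiple of the $H^1$ norm.

\medskip\noindent
\textbf{(R3) Carleman estimate} \cite[Theorem 1]{FGGP}. Let $\omega_0\subset\Omega$ be a ball. There is a positive $\psi\in C(\overline\Omega)$ with the following property. If $0<\tau\le1$, $\kappa\ge C\tau$ and $\mu(t)=\kappa/(t(\tau-t))$, then weak solutions of $\partial_tv-\Delta v=f$, $\partial_nv=h$ with $L^2$ data satisfy
\begin{multline*}
\int_0^\tau\Big(\int_\Omega e^{-2\mu\psi}\mu^3|v|^2+\int_\Gamma e^{-2\mu\psi}\mu^2|v|^2\Big)dt\\
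\le C\int_0^\tau\Big(\int_\Omega e^{-2\mu\psi}|f|^2+\int_\Gamma e^{-2\mu\psi}\mu|h|^2+\int_{\omega_0}e^{-2\mu\psi}\mu^3|v|^2\Big)dt .
\end{multline*}

\noindent
\textbf{(R4) Interpolation for the Dirichlet--Neumann problem} \cite[Proposition 1.2]{CR}. Let $\omega_*\Subset\Gamma_2$ be open and nonempty. Suppose that $v(x,s)\in H^1(\Omega\times(-1,1))$ is harmonic, with $v=0$ for $x\in\Gamma_1$ and $\partial_nv=0$ for $x\in\Gamma_2$. Then
\[
\|v\|_{H^1(\Omega\times(-\frac12,\frac12))}\le C\|(v,\partial_sv)\|^\theta_{L^2(\omega_*\times(-1,1))}\|v\|^{1-\theta}_{H^1(\Omega\times(-1,1))}.
\]
This is the cited proposition with a smooth damping coefficient $\chi\geq0$, $\chi\not\equiv0$, supported in $\omega_*$, and with boundary datum $i\chi\,\partial_sv$.

\medskip
Let $\mathcal U$ be the space of all $U\in L^2(-2,2;\mathcal V)\cap H^1(-2,2;H)$ that solve the elliptic problem
\begin{equation}\label{ell}
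\langle\partial_s^2U,v\rangle=\mathfrak a(v,U),\qquad\forall v\in\mathcal V .
\end{equation}
We set $\|U\|=\|U\|_{H^1(\Omega\times(-2,2))}$ and
\[
\mathcal O(U)=\|B_1^TU\|_{L^2(\omega_1\times(-1,1))}+\|B_2^TU\|_{L^2(\omega_2\times(-1,1))}\le C\|U\| .
\]

\begin{lemma}\label{red}
Let $0<\tau\le1$ and let $p$ be an adjoint state.
\begin{enumerate}
\item[i)] For $t\in[\tau/2,\tau]$, the function
\[
U^t(x,s)=\sum_{k\ge0}\frac{(-1)^ks^{2k}}{(2k)!}\,\partial_t^kp(x,t)
\]
belongs to $\mathcal U$, and
\[
\|U^t\|\le Ce^{C/\tau}\|p^0\|_H,\qquad \mathcal O(U^t)\le Ce^{C/\tau}O(p;0,\tau)^\theta\|p^0\|_H^{1-\theta}.
\]
\item[ii)] For $S_\alpha$ and any ball $\omega_0\subset\Omega$, we have $\|p(\tau)\|_H\le Ce^{C/\tau}\|p\|_{L^2(\omega_0\times(\tau/2,\tau))}$. For $S_A$, the same estimate holds for the block $p'$.
\item[iii)] Suppose that, for all $\tau\le1$ and all $p^0$,
\begin{equation}\label{interp}
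\|p(\tau)\|_H\le Ce^{C/\tau}O(p;0,\tau)^\theta\|p^0\|_H^{1-\theta}.
\end{equation}
Then the system is null controllable at every $T>0$, with cost at most $Ce^{C/T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The form $\mathfrak a$ is closed and sectorial. Hence $\lambda\mapsto p(\tau\lambda)\in\mathcal V$ is holomorphic in a fixed neighborhood of $[1/2,1]$ and bounded there by $C\tau^{-1/2}\|p^0\|_H$. Cauchy's inequalities give
\[
\|\partial_t^kp(t)\|_{\mathcal V}\le C\tau^{-1/2}k!\,(C/\tau)^k\|p^0\|_H .
\]
Apply (R1) to the scalar products of $B_j^Tp(\tau\lambda)$ with unit vectors of $L^2(\omega_j)$. We get the same bound for $\|B_j^T\partial_t^kp(t)\|_{L^2(\omega_j)}$, with $O(p;0,\tau)^\theta\|p^0\|_H^{1-\theta}$ in place of $\|p^0\|_H$. Since $k!/(2k)!\le1/k!$, summation gives both estimates. Termwise differentiation gives (\ref{ell}).

(ii) Apply (R3) to each component on an interval of length $\tau/2$. The change of time $t\mapsto d_jt$ only multiplies $\kappa$ by a constant, so all components can carry the same weight. Their data $f,h$ are pointwise bounded by $C|p|$ (by $C|p'|$ for $S_A$). After summing over the components, these terms are absorbed by taking $\kappa$ to be a large multiple of $\tau$. The energy estimate $\|p(\tau)\|_H\le C\|p(t)\|_H$ for $t\le\tau$ finishes the proof.

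(iii) We use the telescoping argument of \cite{Mi}. It suffices to treat $T\le1$. By Young's inequality there is $c>0$ such that
\[
\|p(\tau)\|_H^2\le e^{-1/\tau}\|p^0\|_H^2+e^{c/\tau}O(p;0,\tau)^2 .
\]
Put $t_k=(c/(c+1))^kT$ and $\tau_k=t_k-t_{k+1}$. Then $(c+1)/\tau_k=c/\tau_{k+1}$, and so
\[
e^{-c/\tau_k}\|p(t_k)\|_H^2-e^{-c/\tau_{k+1}}\|p(t_{k+1})\|_H^2\le O(p;t_{k+1},t_k)^2 .
\]
Summing over $k\ge0$ gives (\ref{obs}) with $C_T=e^{C/T}$.
\end{proof}

\section{Analytic Continuation around the Junction}

\subsection{Characteristic coordinates}

Near $x_0$, choose an analytic defining function $\varrho$ of $\Sigma$ in $\Gamma$, positive on $\Gamma_1$, with $|\nabla_\Gamma\varrho|=1$ on $\Sigma$. In boundary normal coordinates the Euclidean metric is $d\nu^2+\mathrm g_\nu$, with $\nu>0$ in $\Omega$. By the Cauchy--Kovalevskaya theorem we can solve
\[
\partial_\nu z=i\,\big(\mathrm g_\nu^{jk}\partial_jz\,\partial_kz\big)^{1/2},\qquad z|_{\nu=0}=\varrho .
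\]
Then $\nabla z\cdot\nabla z=0$, and the same holds for $\zeta=\bar z$. Complete $\varrho$ to analytic coordinates on $\Gamma$, centered at $x_0$, by functions $w_1,\dots,w_{n-2}$, and extend these independently of $\nu$. Put $w_{n-1}=s$.

In the coordinates $(\re z,\im z,w)$, the domain is $\{\im z>0\}$. The portions $\Gamma_1$ and $\Gamma_2$ correspond to $z>0$ and $z<0$. The Laplacian contains neither $\partial_z^2$ nor $\partial_\zeta^2$, and the coefficient of $\partial_z\partial_\zeta$ is $4\sigma$, where $\sigma=|\nabla\re z|^2$. On $\Gamma$ we have $\partial_z-\partial_\zeta=a\,\partial_\nu$, with $a=-i\sigma^{-1/2}$. Note that
\begin{equation}\label{norm}
\sigma=1\quad\text{and}\quad a=-i\qquad\text{when }z=\zeta=0 .
\end{equation}

From now on $z,\zeta,w$ are independent complex variables. We write $|w|=\max|w_j|$ and $P_r=\{|w|<r\}$. A system
\begin{equation}\label{adm}
u_{z\zeta}=L_1u_z+L_2u_\zeta+L_0u
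\end{equation}
is called \emph{admissible} if the $L_j$ are differential operators in $w$ with holomorphic coefficients, $L_1$ and $L_2$ are scalar of order at most $1$, and there are integers $\nu_j\ge0$ such that the entry $(j,k)$ of $L_0$ has order at most $2+\nu_j-\nu_k$. Equation (\ref{ell}) is admissible near the origin, with all $\nu_j=0$.

\begin{lemma}\label{volt}
Fix $0<r\le1$, $\Lambda_0>0$ and the integers $\nu_j$. There is $\kappa>0$ with the following property. Let $G_1,G_2\subset\C$ be convex open sets of diameter at most $\Lambda_0$. Consider an admissible system in variables $(\xi,\eta,w)\in G_1\times G_2\times P_r$, with coefficients bounded by $\kappa$, together with one of the following sets of conditions.
\begin{enumerate}
\item[\rm(G)] The functions $u(\cdot,\eta_0)$ and $u(\xi_0,\cdot)$ are given and agree at $(\xi_0,\eta_0)$.
\item[\rm(C)] $G_1=G_2$, and $u$ and $u_\xi-u_\eta$ are given on the diagonal $\xi=\eta$.
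\item[\rm(R)] $G_1=G_2$, and $u(\xi_0,\cdot)$ is given. On the diagonal, each component satisfies either $u_j=0$, compatibly with that datum, or
\[
(\partial_\xi-\partial_\eta)u_j=\varphi_j+\sum_ka_{jk}u_k .
\]
The $a_{jk}$ are holomorphic, bounded by $\kappa$, and zero unless $\nu_j=\nu_k$.
\end{enumerate}
For data holomorphic on $G_j\times P_r$, there is a holomorphic solution on $G_1\times G_2\times P_{r/2}$. It depends continuously on the data for locally uniform convergence. It is unique as a germ at $(\xi_0,\eta_0,0)$ for {\rm(G)}, at any diagonal point for {\rm(C)}, and at $(\xi_0,\xi_0,0)$ for {\rm(R)}.
\end{lemma}

\begin{proof}
For the equation $u_{\xi\eta}=f$, with $a_{jk}=0$, the three problems are solved by integration along segments. For (R) the formulas are
\begin{equation}\label{quad}
\begin{gathered}
u_\eta(\xi,\eta)=u_\eta(\xi_0,\eta)+\int_{\xi_0}^\xi f(\cdot,\eta),\qquad
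u_\xi(\xi,\eta)=u_\xi(\xi,\xi)+\int_\xi^\eta f(\xi,\cdot),\\
u(\xi,\eta)=u(\xi_0,\eta)+\int_{\xi_0}^\xi u_\xi(\cdot,\eta).
\end{gathered}
\end{equation}
The boundary condition gives each component of $u_\xi(\xi,\xi)$ as that of $-u_\eta(\xi,\xi)$ or of $\varphi+u_\eta(\xi,\xi)$. For (G) the integrals start at $\xi_0$ or $\eta_0$, and for (C) they start on the diagonal. In the cases (G), (C), (R) respectively, put
\[
\ell=|\xi-\xi_0|+|\eta-\eta_0|,\qquad \ell=|\xi-\eta|,\qquad \ell=|\xi-\xi_0|+\tfrac12|\xi-\eta| .
\]
When we move from $(\xi,\eta)$ back along a segment of integration, $\ell$ decreases by at least half the distance covered.

By exhaustion with convex subsets, we may assume that the data and their first derivatives are bounded for $|w|<3r/4$. Let
\[
\rho=\frac{3r}4-|w|-\frac{r\ell}{8\Lambda_0},\qquad \|f\|_k=\sup_{\rho>0}\rho^k|f| .
\]
The set $\{\rho>0\}$ contains $G_1\times G_2\times P_{r/2}$. Cauchy's inequality gives $\|\partial_wf\|_{k+1}\le C_k\|f\|_k$. By the property of $\ell$, each of the integrals above satisfies $\|\int f\|_k\le16\Lambda_0(rk)^{-1}\|f\|_{k+1}$ for $k\ge1$. Use the norm
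\[
\sum_j\big(\|u_j\|_{\nu_j+1}+\|\partial_\xi u_j\|_{\nu_j+2}+\|\partial_\eta u_j\|_{\nu_j+2}\big).
\]
The $j$th right-hand side of the system, measured in $\|\cdot\|_{\nu_j+3}$, is at most $C\kappa$ times this norm. So is $\sum_ka_{jk}u_k$, measured in $\|\cdot\|_{\nu_j+2}$. For small $\kappa$, the integral formulas therefore define a contraction. This proves existence and continuity.

For uniqueness, move the base point to $\xi=\eta=0$ and take a nonzero solution with zero data. Its lowest homogeneous part in $(\xi,\eta)$ has degree $k\ge1$ and is annihilated by $\partial_\xi\partial_\eta$. It thus equals $c_1(w)\xi^k+c_2(w)\eta^k$. Each of (G), (C), (R) forces $c_1=c_2=0$, a contradiction.
\end{proof}

For a small $\eps>0$, introduce the variables
\[
z=\eps Z,\quad Z=e^{i\xi},\qquad \zeta=\eps Y,\quad Y=e^{i\eta}.
\]
The system (\ref{adm}) is admissible in each of the pairs $(Z,Y)$, $(\xi,Y)$, $(Z,\eta)$, $(\xi,\eta)$, with coefficients $O(\eps)$ on bounded sets. We will apply Lemma \ref{volt} a number of times that depends only on $N$, on sets whose diameters are bounded in terms of $N$. Thus all the radii in $w$ are independent of $\eps$, and every sufficiently small $\eps$ works for all the applications.

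Define the shifts and traces
\begin{gather*}
\Theta_1u=u(\xi+2\pi,\eta),\quad\Theta_2u=u(\xi,\eta+2\pi),\quad\Theta=\Theta_1\Theta_2,\quad X=\Theta-I,\\
\gamma_0u=u|_{\xi=\eta},\qquad\gamma_1u=(u_Z-u_Y)|_{\xi=\eta}=-ie^{-i\xi}(u_\xi-u_\eta)|_{\xi=\eta}.
\end{gather*}
The shifts map solutions to solutions, because the coefficients are periodic. The monodromy $\Theta$ also acts on traces, and it commutes with $\gamma_0$, $\gamma_1$ and multiplication by $a$. Put
\[
R_\Lambda=\{|\re\xi|<\Lambda,\ |\im\xi|<11\},\qquad\mathbb D=\{|Z|<e^{11}\}.
\]
Finally, let $E=I$, $\hat A=\alpha I$ for $S_\alpha$, and $E=\diag(I,0)$, $\hat A=\diag(A,I)$ for $S_A$.

\begin{proposition}\label{cont}
Let $\Lambda=20+2\pi(2N+2)$. There is $r>0$ such that the following holds for all small $\eps$. Every $U\in\mathcal U$ continues from the real half circle $\{(\xi,\eta,w)=(\vartheta,-\vartheta,0):0\le\vartheta\le\pi\}$ to a holomorphic solution on $R_\Lambda\times R_\Lambda\times P_r$. The continuation is bounded by $C\|U\|$ on each compact set, and
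\begin{equation}\label{bc}
E\gamma_1U=\eps a\hat A^T\gamma_0U,\qquad\gamma_1\Theta_1U=0 .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1.} We prove analyticity in $w$ up to the junction. Let $\Pi_\varsigma$ be the real box $\{|\re z|<\varsigma,\ 0<\im z<\varsigma,\ |w|<\varsigma\}$, and fix a small $\varsigma_0$. Translations in $w$ preserve both boundary portions, so difference quotients show that every $\partial_w^\beta U$ is locally in $H^1$.

Differentiate the variational equation and test it with $\chi^2\partial_w^\beta\overline U$, where $\chi$ is a cutoff with gradient $O(1/h)$. Absorb the boundary term by the inequality $\|v\|_{L^2(\im z=0)}^2\le C\|v\|_{L^2}\|v\|_{H^1}$. For $\varsigma_0/2\le\varsigma-h<\varsigma\le\varsigma_0$ we obtain
\[
\|\partial_w^\beta U\|_{H^1(\Pi_{\varsigma-h})}\le\frac Ch\|\partial_w^\beta U\|_{L^2(\Pi_\varsigma)}
+\sum_{0\ne\beta'\le\beta}\binom\beta{\beta'}C^{|\beta'|}\beta'!\,\|\partial_w^{\beta-\beta'}U\|_{H^1(\Pi_\varsigma)} .
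\]
Given $k\geq1$, take $h=\varsigma_0/(2k)$ and $n_j=\max_{|\beta|=j}\|\partial_w^\beta U\|_{H^1(\Pi_{\varsigma_0-jh})}$. Then $n_j\le\sum_{l=1}^j(Ck)^ln_{j-l}$ for $1\le j\le k$, so $n_k\le(2Ck)^kn_0$. By the Sobolev inequality in $w$, the Taylor coefficients $U_\beta=\partial_w^\beta U|_{w=0}/\beta!$ satisfy
\begin{equation}\label{tay}
\|U_\beta\|_{L^2}\le Cr_0^{-|\beta|}\|U\|
\end{equation}
on a fixed half disc around $z=0$, for some $r_0>0$.

\textbf{Step 2.} We extend $U$ near the half circle, keeping a radius in $w$ that does not depend on $\eps$. By (R2), each point of the half circle has a rectangular neighborhood in $\{\im z\ge0\}$ such that the $U_\beta$ are holomorphic, and bounded by $C_\eps^{|\beta|+1}\|U\|$, on a fixed complex neighborhood of the closed rectangle.

Expand $U_\beta$ in the orthonormal Legendre polynomials of the rectangle, indexed by $j\in\mathbb N^2$. The coefficients are bounded both by (\ref{tay}) and by $CC_\eps^{|\beta|}e^{-c|j|}\|U\|$. Take a geometric mean, giving the second bound a weight $\delta\in(0,1)$ with $(C_\eps r_0)^\delta\le2$. The coefficients are then at most
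\[
C(2/r_0)^{|\beta|}e^{-c\delta|j|}\|U\| .
\]
So $U$ extends to the product of $P_{r_0/2}$ with a complex neighborhood of the segment $\{(\vartheta,-\vartheta)\}$. By analyticity, the equation holds there and the conditions (\ref{bc}) hold near the two ends of the segment.

\textbf{Step 3.} We now reflect. In this step an interval stands for a thin open rectangle around it, with a fixed width depending on $\eps$. Problem (C), after the change $\eta\mapsto-\eta$, continues $U$ to $[0,\pi]\times[-\pi,0]$.

Suppose that $U$ is known on a product $G_1\times G_2$ containing this one. Solve (R) on $G_2\times G_2$ with datum $U(0,\cdot)$ and the first condition in (\ref{bc}). By uniqueness, the solution agrees with $U$ near the origin. Hence $U(\cdot,0)$ continues to $G_1\cup G_2$. Problem (R) with $\xi$ and $\eta$ exchanged then continues $U$ to $(G_1\cup G_2)^2$. The same argument on the line $\xi=\eta+2\pi$, with the second condition in (\ref{bc}), continues $U$ from $G_1\times G_2$ to
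\[
\big(G_1\cup(G_2+2\pi)\big)\times\big((G_1-2\pi)\cup G_2\big).
\]
Both boundary conditions persist by the identity theorem. Alternating the two reflections gives $[-\pi,\pi]^2$, then $[-\pi,3\pi]\times[-3\pi,\pi]$, then $[-3\pi,3\pi]^2$, and so on. We stop when $[-\Lambda,\Lambda]^2$ is covered.

\textbf{Step 4.} Apply Steps 2 and 3 with $\eps e^{-t}$ in place of $\eps$, for each $t\in[-11,11]$. The traces $\gamma_0U$ and $\gamma_1U$ then continue to a thin rectangle around $[-\Lambda,\Lambda]+it$. Finitely many of these rectangles cover $R_\Lambda$. The continuations agree on overlaps, because on the imaginary axis they are the actual traces of $U$ on $\Gamma_1$. Problem (C) on $R_\Lambda\times R_\Lambda$ completes the proof.
\end{proof}

\subsection{Monodromy}

Consider a holomorphic function $f$ on a fixed connected open set, which depends linearly on $U\in\mathcal U$ and is bounded by $C\|U\|$ on compact sets. We call $f$ \emph{negligible}, and write $f\approx0$, if on each compact set
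\[
|f|\le C\,\mathcal O(U)^\theta\|U\|^{1-\theta}\qquad\forall U\in\mathcal U .
\]
These constants may depend on $\eps$. By (R1), it suffices to check the estimate on one nonempty open subset. Negligibility is preserved by sums, derivatives, shifts, traces, multiplication by fixed holomorphic functions, and the solution operators of Lemma \ref{volt}. Applying (R1) and (R2) on the connected sets $\Omega\times(-2,2)$ and $\Gamma_0\times(-2,2)$, we obtain
\begin{equation}\label{start}
B_1^TU\approx0,\qquad\gamma_0\Theta_1B_2^TU\approx0 .
\end{equation}

A function is \emph{regular in $\xi$} if it is a holomorphic function of $Z=e^{i\xi}$ on the whole disc $\mathbb D$. We define \emph{regular in $\eta$} in the same way, and \emph{regular} means holomorphic in $(Z,Y)\in\mathbb D^2$. Let $W_1\varphi$ and $W_2\varphi$ be the solutions of (R) with $\gamma_1u=\varphi$ that vanish on $\xi=0$ and on $\eta=0$ respectively.

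\begin{lemma}\label{mono}
Let $u$ solve an admissible system (\ref{adm}) on $R_{20}\times R_{20}\times P_r$, with $\gamma_1\Theta_1u=0$, and let it depend linearly and boundedly on $U$. Put $v=(\Theta_1-I)u$ and $\tilde v=(\Theta-\Theta_1)u$.
\begin{enumerate}
\item[i)] $Xu=v+\tilde v$, $\gamma_1v=-\gamma_1u$ and $\gamma_1\tilde v=\Theta\gamma_1u$. The function $v$ is regular in $\eta$, and $\tilde v$ is regular in $\xi$.
\item[ii)] The functions $v+W_1\gamma_1u$ and $\tilde v-W_2\Theta\gamma_1u$ are regular for $|w|<r/4$.
\item[iii)] If $\gamma_1u\approx0$, then $X^2u\approx0$.
\item[iv)] If $Xu\approx0$ and $\gamma_0u-\beta\gamma_1u\approx0$ for a fixed regular scalar function $\beta$, then $u\approx0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The identities follow from $\gamma_1\Theta_1u=0$. Solve (G) in the variables $(\xi,Y)\in R_{20}\times\mathbb D$, with data $u(\xi,0)$ on $Y=1$ and $u(0,0)$ on $\xi=0$, and call the solution $u_1$. Solve (G) in $(Z,\eta)\in\mathbb D\times R_{20}$, with data $0$ on $\eta=0$ and $u(0,\eta)-u(0,0)$ on $Z=1$, and call the solution $u_2$. By uniqueness, $u=u_1+u_2$. Since $\Theta_2u_1=u_1$ and $\Theta_1u_2=u_2$, we get $v=(\Theta_1-I)u_1$ and $\tilde v=(\Theta_2-I)u_2$.

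(ii) The solution $v+W_1\gamma_1u$ has zero trace $\gamma_1$, and its restriction to $\xi=0$ is regular. Problem (R) with these data can therefore be solved in the variables $(Z,Y)\in\mathbb D^2$. By uniqueness, the two solutions coincide. The other function is treated symmetrically.

(iii) The operator $X$ annihilates regular functions. So (i) and (ii) give
\[
X^2u=-XW_1\gamma_1u+XW_2\Theta\gamma_1u\approx0 .
\]

(iv) Let $e$ solve (G) with $e(\xi,0)=Xu(\xi,0)$ and $e(0,\eta)=Xu(0,0)$. Then $e\approx0$. The solution $v-e$ equals $-\tilde v$ on $\eta=0$, so its restrictions to both axes are regular by (i). Problem (G) in $(Z,Y)$ shows that $v-e$ is regular.

Problem (C) in $(Z,Y)$ now gives a regular solution $c$ with $\gamma_1c=\gamma_1(v-e)$ and $\gamma_0c=\beta\gamma_1c$. We have
\[
\gamma_1(u+c)=-\gamma_1e\approx0,\qquad\gamma_0(u+c)=(\gamma_0u-\beta\gamma_1u)+\beta\gamma_1(u+c)\approx0 .
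\]
Hence $u+c\approx0$, by (C). Since $\Theta_1c=c$, it follows that $v=(\Theta_1-I)(u+c)\approx0$. Thus $\gamma_1u=-\gamma_1v\approx0$, and then $\gamma_0u\approx0$. One more use of (C) gives $u\approx0$.
\end{proof}

\section{System $S_\alpha$ and its Distributed-Boundary Null Control Problem}

A combination $b\cdot U$ satisfies an equation of order $2N$, and observation on $\Gamma_2$ supplies only two of its $2N$ Cauchy data. The monodromy supplies the others.

\begin{proposition}\label{trace}
Consider $S_\alpha$ with $0<\alpha<\infty$, and let $\eps$ be small enough. If $b\in\R^N$ and $\gamma_0\Theta_1(b\cdot U)\approx0$, then $b\cdot U\approx0$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We derive a closed system. Equation (\ref{ell}) reads $\Delta U=D^{-1}(M^T-\partial_s^2)U$. Hence all the functions $\Delta^j(b\cdot U)$ satisfy the scalar boundary conditions. By the Cayley--Hamilton theorem,
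\[
\Delta^N(b\cdot U)=\sum_{j<N}c_j(\partial_s)\Delta^j(b\cdot U),\qquad\deg c_j\le2(N-j).
\]
So $(\Delta^j(b\cdot U))_{0\le j<N}$ solves an admissible system with $\nu_j=2j$. Lemmas \ref{volt} and \ref{mono} apply to this vector, and hence to its rescaling
\[
m=(m_0,\dots,m_{N-1}),\qquad m_j=(\eps^2\Delta/4)^j(b\cdot U).
\]
Let $Jm=(m_1,\dots,m_{N-1},0)$, so that $J^N=0$. By (\ref{norm}) and (\ref{bc}),
\begin{equation}\label{msys}
m_{ZY}=Jm+\mathcal L_\eps m,\qquad\gamma_1m=\eps\alpha a\gamma_0m,\qquad\gamma_1\Theta_1m=0 .
\end{equation}
Here $\mathcal L_\eps$ has the form of the right-hand side of (\ref{adm}), with coefficients $O(\eps)$, and $a=-i+O(\eps)$.

\textbf{Step 2.} We compute $K_1=\gamma_0W_1$ and $K_2=\gamma_0W_2$ to leading order. We use two charts centered at $\xi=\eta=0$: the \emph{logarithmic} chart $(\xi_1,\xi_2)=(\xi,\eta)$ and the \emph{linear} chart $(\xi_1,\xi_2)=(Z-1,Y-1)$. In either chart, set
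\[
\rho=1-\frac{8|w|}r-\frac1{10}\Big(|\xi_1|+\frac12|\xi_1-\xi_2|\Big).
\]
Let $\mathcal B_k$ be the Banach space of holomorphic functions on $\{\rho>0\}$ with norm $\sup\rho^k|f|$, and let $\mathcal B_k'$ be its analogue on the diagonal. Put
\[
\mathbf B_k=\prod_{j<N}\mathcal B_{k+2j},\qquad\mathbf B'_k=\prod_{j<N}\mathcal B'_{k+2j}.
\]
These spaces increase with $k$ and do not depend on $\eps$. Only finitely many indices $k\ge1$ will be used.

Since $\rho$ is Lipschitz, Cauchy's inequality shows that every first derivative maps $\mathcal B_k$ into $\mathcal B_{k+1}$. Thus $J$ and $\mathcal L_\eps$ map $\mathbf B_k$ into $\mathbf B_{k+2}$, the latter with norm $O(\eps)$.

On the diagonal, write $\partial=\partial/\partial Z$, and let $\partial^{-1}$ be the primitive that vanishes at the base point. Let $\mathcal Gf$ be the solution of $u_{ZY}=f$, $u|_{\xi_1=0}=0$, $\gamma_1u=0$. By (\ref{quad}), the maps $\partial^{-1}:\mathcal B'_{k+1}\to\mathcal B'_k$ and $\mathcal G:\mathcal B_{k+2}\to\mathcal B_k$ are bounded. Regarding $\partial^{-1}\varphi$ as a function independent of $Y$, we have
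\[
W_1=(I-\mathcal GJ-\mathcal G\mathcal L_\eps)^{-1}\partial^{-1}:\mathbf B'_{k+1}\to\mathbf B_k .
\]
The inverse exists for small $\eps$, because $\mathcal GJ$ is nilpotent. It differs from $(I-\mathcal GJ)^{-1}$ by $O(\eps)$.

For $\eps=0$ the solution is explicit. Define, by finite binomial series,
\[
K=\partial^{-1}(I-4J\partial^{-2})^{-1/2},\qquad\Xi=\tfrac12\partial\big(I-(I-4J\partial^{-2})^{1/2}\big).
\]
Then $\partial\Xi-\Xi^2=J$ and $(\partial-2\Xi)K=I$. Consequently the finite sum
\[
u(Z,Y)=\sum_{l\geq0}\frac{(Y-Z)^l}{l!}\,(\Xi^lK\varphi)(Z)
\]
satisfies $u_{ZY}=Ju$, $u|_{\xi_1=0}=0$, $\gamma_1u=\varphi$ and $\gamma_0u=K\varphi$. To treat $W_2$, exchange the two variables. This leaves the diagonal spaces unchanged and reverses the sign of $\gamma_1$. Therefore, in both charts,
\begin{equation}\label{K}
K_1=K+O(\eps),\qquad K_2=-K+O(\eps)\qquad\text{as maps }\mathbf B'_{k+1}\to\mathbf B'_k .
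\end{equation}

All operators in this proof are built, by composition and norm convergent series, from operations on germs that do not depend on the chart. So the two versions of each operator agree on any germ that belongs to the spaces of both charts.

\textbf{Step 3.} We compute the monodromy. For elements of the logarithmic spaces, write $f_1\equiv f_2$ if the germ of $f_1-f_2$ also belongs to the linear space $\mathbf B'_1$. Put $\varphi=\gamma_1m$ and $h=\gamma_0\Theta_1m$. Lemma \ref{mono} (i) and (ii) give
\[
X\gamma_0m\equiv K_2\Theta\varphi-K_1\varphi,\qquad h-\gamma_0m\equiv-K_1\varphi .
\]
Multiply by $\eps\alpha a$, and use (\ref{msys}) and $\Theta=I+X$. We obtain
\[
X\varphi\equiv\eps\mathcal R\varphi,\qquad\eps\alpha a\,h\equiv(I-\eps\alpha aK_1)\varphi,
\]
where, by (\ref{K}),
\[
\mathcal R=(I-\eps\alpha aK_2)^{-1}\alpha a(K_2-K_1)=2i\alpha K+O(\eps):\mathbf B'_{k+1}\to\mathbf B'_k .
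\]
Each $X^km$ also solves (\ref{msys}), and the operators above respect the relation $\equiv$. By induction,
\begin{equation}\label{turns}
\eps^{1-k}\alpha a\,X^kh\equiv(I-\eps\alpha aK_1)\mathcal R^k\varphi,\qquad0\le k<N .
\end{equation}

\textbf{Step 4.} We solve (\ref{turns}) for $\varphi$, using only the components with index $0$. Define
\[
\mathcal T_\eps:\mathbf B'_N\to\prod_{k<N}\mathcal B'_{N-k},\qquad(\mathcal T_\eps\varphi)_k=\big[(I-\eps\alpha aK_1)\mathcal R^k\varphi\big]_0 .
\]
Then $\mathcal T_\eps=\mathcal T_0+O(\eps)$, where
\[
(\mathcal T_0\varphi)_k=(2i\alpha)^k\sum_{j<N}(-4)^j\binom{-k/2}{j}\partial^{-k-2j}\varphi_j .
\]
The number $\binom{-k/2}{j}$ is a polynomial in $k$ of degree exactly $j$. So the matrix with these entries, for $0\le j,k<N$, is invertible by Vandermonde's formula. As $\alpha\ne0$, the map $\mathcal T_0$ has a bounded left inverse $\mathcal S$: apply $\partial^k$ to the $k$th component, solve the resulting constant linear system for $\partial^{-2j}\varphi_j\in\mathcal B'_N$, and apply $\partial^{2j}$. For small $\eps$, the map $(\mathcal S\mathcal T_\eps)^{-1}\mathcal S$ is then a bounded left inverse of $\mathcal T_\eps$ in both charts.

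By hypothesis $h_0\approx0$. So (\ref{turns}) writes $\mathcal T_\eps\varphi$ as the sum of a term with logarithmic norm at most $C\mathcal O(U)^\theta\|U\|^{1-\theta}$ and a term that belongs to the spaces of both charts. Applying the left inverse gives a decomposition of $\varphi$ of the same kind. Its second term is a holomorphic function of $Z$ for $|Z|<4$ and small $w$, so $X$ annihilates it near the origin. (The logarithmic domain contains $[0,2\pi]\times\{0\}$.) Hence $X\varphi\approx0$.

By (\ref{msys}), both Cauchy data of $Xm$ are negligible, and so $Xm\approx0$. Lemma \ref{mono} (iv), with $\beta=1/(\eps\alpha a)$, gives $m\approx0$.
\end{proof}

\begin{theorem}\label{T1}
Assume {\rm(J)} and $0<\alpha<\infty$. Let $\omega_1\subset\Omega$ and $\omega_2\subset\Gamma_0$ have positive measure. The following statements are equivalent.
\begin{enumerate}
\item[a)] $S_\alpha$ is null controllable at some time $T>0$.
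\item[b)] The Kalman condition (\ref{Ka}) holds.
\item[c)] For all $T>0$ and $u^0\in H$, problem (\ref{null}) for $S_\alpha$ has a solution with $\|(g,q)\|_{L^2}\le Ce^{C/T}\|u^0\|_H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Suppose that (\ref{Ka}) fails at $\lambda_k$, and let $\phi_k$ be an associated eigenfunction. There is $y\ne0$ with $B^T(\lambda_kD+M^T)^jy=0$ for all $j$. The adjoint state $p=e^{-t(\lambda_kD+M^T)}y\,\phi_k$ has zero observation and $p(T)\neq0$. So (a) implies (b).

Assume (b). By (\ref{start}) and Proposition \ref{trace}, applied to the columns of $B_2$, we have $B^TU\approx0$. Take $U=U^t$ from Lemma \ref{red} (i), and note that $\partial_s^{2k}U^t|_{s=0}=(-1)^k\partial_t^kp(t)$. There is then a ball $\omega_0\Subset\Omega$ such that each derivative $\partial_x^\beta\partial_t^kB^Tp$ is bounded on $\omega_0\times[\tau/2,\tau]$ by the right-hand side of (\ref{interp}).

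We finish with an algebraic elimination, as in \cite{ABDG}. Put
\[
\mathcal K(\lambda)=[\lambda D+M\,|\,B],\qquad\chi(\lambda)=\det\big(\mathcal K(\lambda)\mathcal K(\lambda)^T\big).
\]
The blocks of $\mathcal K(-\Delta)^Tp$ are $(-\partial_t)^kB^Tp$, for $0\le k<N$. Apply $\mathcal K(-\Delta)$ and then the adjugate of $(\mathcal K\mathcal K^T)(-\Delta)$. We find that $\tilde p=\chi(-\Delta)p$ obeys the same bound on $\omega_0\times[\tau/2,\tau]$.

Expansion in the eigenfunctions $\phi_k$ shows that $\tilde p$ is an adjoint state for $t>0$. By (b), the polynomial $\chi$ vanishes at no $\lambda_k$, so $\inf_k|\chi(\lambda_k)|>0$ and $\|p(\tau)\|_H\le C\|\tilde p(\tau)\|_H$. Lemma \ref{red} (ii), applied to $\tilde p$, gives (\ref{interp}). Lemma \ref{red} (iii) then gives (c).
\end{proof}

\begin{corollary}\label{equiv}
Under the hypotheses of Theorem \ref{T1}, and for any matrix $B_0$, the system $S_\alpha$ is null controllable by the flux $B_0q$ alone if and only if it is null controllable by the internal energy $B_0g$ alone. For $D=I$, both properties are equivalent to $\rank[M\,|\,B_0]=N$. For $M=0$ and $B_0=(1,\dots,1)^T$, both hold exactly when $d_1,\dots,d_N$ are distinct.
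\end{corollary}

\begin{proof}
Condition (\ref{Ka}) depends on $B_1$ and $B_2$ only through the range of $B$. The two special cases follow directly, since $\lambda_k>0$.
\end{proof}

\begin{remark}
Corollary \ref{equiv} can fail when the portions do not meet. Let $\Omega$ be a spherical shell, with $\Gamma_1$ and $\Gamma_2$ its two boundary spheres. Take radial eigenfunctions $\phi,\tilde\phi$ with eigenvalues $\lambda\ne\tilde\lambda$, normalized to equal $1$ on $\Gamma_2$. Let $D=I$, $M=\diag(\tilde\lambda,\lambda)$, $B_1=0$ and $B_2=(1,1)^T$. Then (\ref{Ka}) holds, but the adjoint state $e^{-(\lambda+\tilde\lambda)t}(\phi,-\tilde\phi)$ has zero observation. The same construction in a ball shows that the corollary can fail for $\alpha=0$. We do not know whether it holds for $\alpha=\infty$, or for a junction that is only $C^\infty$.
\end{remark}

\section{System $S_A$ and its Distributed-Boundary Null Control Problem}

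In this system the equations interact only on $\Gamma_1$, where no control acts. By the Hautus test, condition (\ref{KA}) is equivalent to
\begin{equation}\label{haut}
\rank[\lambda E-\mu\hat A,\ B]=N\qquad\forall(\lambda,\mu)\in\C^2\setminus\{0\}.
\end{equation}

\begin{lemma}\label{alg}
Assume (\ref{haut}), and let $\mathcal F\subset\C^N$ be a subspace containing the range of $B$. Then $\mathcal F=\C^N$ if one of the following conditions holds.
\begin{enumerate}
\item[i)] For all $b\in\C^N$, $\hat Ab\in\mathcal F$ implies $Eb\in\mathcal F$.
\item[ii)] For all $b\in\C^N$, $Eb\in\mathcal F$ implies $\hat Ab\in\mathcal F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varpi:\C^N\to\C^N/\mathcal F$ be the quotient map. Condition (i) says that $\ker\varpi\hat A\subset\ker\varpi E$. So $\varpi E=L\varpi\hat A$ for some endomorphism $L$ of the quotient. If the quotient is nonzero, take a left eigenvector $y$ of $L$, with eigenvalue $\mu$. The nonzero functional $y\varpi$ annihilates both $E-\mu\hat A$ and $B$, which contradicts (\ref{haut}). For (ii), exchange $E$ and $\hat A$.
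\end{proof}

\begin{theorem}\label{T2}
Assume {\rm(J)}. Let $\omega_1\subset\Omega$ and $\omega_2\subset\Gamma_0$ have positive measure. The following statements are equivalent.
\begin{enumerate}
\item[a)] $S_A$ is null controllable at some time $T>0$.
\item[b)] The Kalman condition (\ref{KA}) holds.
\item[c)] For all $T>0$ and $u^0\in H$, problem (\ref{null}) for $S_A$ has a solution with $\|(g,q)\|_{L^2}\le Ce^{C/T}\|u^0\|_H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a). If (b) fails, there is a complex vector $y\ne0$ with $B^Ty=0$, such that either $y=(y',0)$ with $A^Ty'=\mu y'$, or $y=(0,y'')$. Let $\phi$ be a nonzero solution of the scalar heat equation with $\partial_n\phi=0$ on $\Gamma_2$ and, respectively, $\partial_n\phi+\mu\phi=0$ or $\phi=0$ on $\Gamma_1$. Analyticity in time gives $\phi(T)\ne0$. The real or the imaginary part of the adjoint state $y\phi$ then contradicts (a).

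It remains to show that (b) implies (c). For $b\in\C^N$, the function $U_b=b\cdot U$ is harmonic in $(x,s)$, so it solves a scalar admissible equation. By (\ref{bc}),
\begin{equation}\label{rel}
\gamma_1U_{Eb}=\eps a\,\gamma_0U_{\hat Ab},\qquad\gamma_1\Theta_1U_b=0 .
\end{equation}
The same relations hold after applying powers of $X$. Consider the increasing subspaces
\[
\mathcal F_j=\{b\in\C^N:X^{2j}U_b\approx0\},\qquad0\le j\le N+1 .
\]

\textbf{Step 1.} The columns of $B_1$ lie in $\mathcal F_0$, by (\ref{start}). If $b$ is a column of $B_2$, both Cauchy data of $\Theta_1U_b$ are negligible by (\ref{start}) and (\ref{rel}). Problem (C) gives $b\in\mathcal F_0$. Thus $\mathcal F_0$ contains the range of $B$.

\textbf{Step 2.} Choose $j\le N$ with $\mathcal F_j=\mathcal F_{j+1}$. If $\hat Ab\in\mathcal F_j$, then (\ref{rel}) gives $\gamma_1X^{2j}U_{Eb}\approx0$. By Lemma \ref{mono} (iii), $Eb\in\mathcal F_{j+1}=\mathcal F_j$. Lemma \ref{alg} (i) now gives $\mathcal F_j=\C^N$, that is, $X^{2j}U\approx0$.

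\textbf{Step 3.} Suppose that $Eb\in\mathcal F_0$, and put $u=U_{\hat Ab}$. Then $\gamma_0u\approx0$ by (\ref{rel}), and $X^{2j}u\approx0$ by Step 2. Apply Lemma \ref{mono} (iv), with $\beta=0$, successively to $X^{2j-1}u,\dots,Xu,u$. We get $u\approx0$, so $\hat Ab\in\mathcal F_0$. Lemma \ref{alg} (ii) gives $\mathcal F_0=\C^N$, that is, $U\approx0$.

\textbf{Step 4.} Take $U=U^t$ for $t\in[\tau/2,\tau]$. By Step 3 and Lemma \ref{red} (i), there is a ball $\omega_0$ such that $p$ is bounded on $\omega_0\times[\tau/2,\tau]$ by the right-hand side of (\ref{interp}). Lemma \ref{red} (ii) gives the required bound for $p'(\tau)$.

Fix a nonempty open set $\omega_*\Subset\Gamma_0$. By Step 3, (R1) and (R2), the functions $U^\tau$ and $\partial_sU^\tau$ obey a bound of the same form on $\omega_*\times(-1,1)$. Apply (R4) to the last $N''$ components and take the trace at $s=0$. This gives the required bound for $p''(\tau)$. So (\ref{interp}) holds, and Lemma \ref{red} (iii) gives (c).
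\end{proof}

\section{One Control for Several Heat Transfer Coefficients}

We return to the scalar equations of \cite{TBG}, with exterior temperature zero. For $\alpha\in[0,\infty]$, let $u_\alpha$ solve
\[
\frac{\partial u}{\partial t}-\Delta u=g,\qquad-\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha u,\qquad-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,
\]
where $\alpha=\infty$ means $u|_{\Gamma_1}=0$.

\begin{theorem}
Assume {\rm(J)}, let $\omega_1\subset\Omega$ and $\omega_2\subset\Gamma_0$ have positive measure, and let $T>0$.
\begin{enumerate}
\item[i)] Let $\alpha_1,\dots,\alpha_N\in[0,\infty]$ be distinct, and let $u_{\alpha_j}(0)\in L^2(\Omega)$ be arbitrary. There is one control, with norm at most $Ce^{C/T}\sum_j\|u_{\alpha_j}(0)\|_{L^2}$, such that $u_{\alpha_j}(T)=0$ for every $j$. One may require $g=0$, or instead $q=0$.
\item[ii)] Let $\alpha_0\in[0,\infty)$ and $k\ge1$, and let all the $u_\alpha$ have the same initial datum. There is one control such that $\|u_\alpha(T)\|_{L^2}=O(|\alpha-\alpha_0|^k)$ as $\alpha\to\alpha_0$. Again one may require $g=0$, or instead $q=0$.
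\item[iii)] Suppose that $\overline{\omega}_1\subset\Omega$ and $\overline{\omega}_2\subset\Gamma_2$, and let $\mathcal I\subset[0,\infty]$ be infinite. There is a common initial datum in $L^2(\Omega)$ for which no single pair $(g,q)$ gives $u_\alpha(T)=0$ for all $\alpha\in\mathcal I$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{T2}. Take $A$ to be the diagonal matrix of the finite $\alpha_j$, with $N''=1$ if $\infty$ is in the list and $N''=0$ otherwise. Let one of $B_1,B_2$ be $(1,\dots,1)^T$ and the other be zero. Condition (\ref{KA}) holds by Vandermonde's formula.

(ii) For a fixed control, $u_\alpha$ depends analytically on $\alpha$ near $\alpha_0$, because (\ref{var}) is an invertible linear problem that depends affinely on $\alpha$. The Taylor coefficients $u^{(0)},\dots,u^{(k-1)}$ satisfy
\[
-\partial_nu^{(j)}=\alpha_0u^{(j)}+u^{(j-1)}\quad\text{on }\Gamma_1,\qquad u^{(-1)}=0,
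\]
and the control acts only on $u^{(0)}$. This is a system $S_A$ in which $A$ is a Jordan block and (\ref{KA}) holds. By Theorem \ref{T2}, we can make these $k$ coefficients vanish at time $T$.

(iii) Suppose that every initial datum admits such a pair. The data that admit one of norm at most $k$ form a closed, convex, symmetric set. By Baire's theorem, the pair can therefore be chosen with norm at most $C\|u^0\|_{L^2}$. In this part the constants may depend on $T$.

Let $\lambda(\alpha)$ be the first eigenvalue and $\phi_\alpha$ an associated eigenfunction. Let $\mathcal E$ be the span of the functions $e^{-\lambda(\alpha)t}\phi_\alpha$, for $\alpha\in\mathcal I$. The control is the same for all $\alpha$, so we can add the duality identities. Since $\mathcal E$ is invariant under time translations, we obtain
\[
\|P(t)\|_{L^2(\Omega)}\le C\,O(P;t-T,t),\qquad P\in\mathcal E,\quad t\ge T .
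\]
Every $P\in\mathcal E$ solves the heat equation with $\partial_nP=0$ on $\Gamma_2$. By local parabolic regularity,
\[
O(P;t-T,t)\le C\|P\|_{L^2(\Omega\times(t-2T,t))},\qquad t\ge2T .
\]
Gronwall's lemma gives $\|P\|_{L^2(\Omega\times(0,4T))}\le C\|P\|_{L^2(\Omega\times(0,2T))}$. We also have
\[
\|P(\cdot+2T)\|_{L^2(\Omega\times(0,2T))}\le C\,O(P;T,4T).
\]
By local regularity and Ascoli's theorem, the shift $P\mapsto P(\cdot+2T)$ therefore extends to a compact operator on the closure of $\mathcal E$ in $L^2(\Omega\times(0,2T))$.

This operator has the eigenvalues $e^{-2T\lambda(\alpha)}\ge e^{-2T\lambda(\infty)}$, for $\alpha\in\mathcal I$, and they are distinct. Indeed, if $\alpha<\beta$ and $\lambda(\alpha)=\lambda(\beta)$, then $\phi_\beta$ minimizes both Rayleigh quotients. It then satisfies both boundary conditions, so its Cauchy data vanish on $\Gamma_1$, contrary to unique continuation. A compact operator cannot have infinitely many eigenvalues bounded away from zero, and (iii) follows.
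\end{proof}

\end{document}
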